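# A Short Analysis of Online Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online prediction of rankings of $n$ objects under Kendall tau distance. Yasutake, Hatano, Takimoto and Takeda showed that the expected loss of their algorithm PermRank over $T$ trials is at most $3/2$ times that of the best fixed ranking, plus $O(n^2\sqrt T)$. The difficult step is a rounding theorem of Ailon, which they quote without proof. We give a short, self-contained proof of the whole bound, including the rounding theorem, for the same algorithm and the same learning rate. The rounding analysis comes down to one inequality with two cases. The first case is linear, and the second is the inequality between the arithmetic and harmonic means.

**Keywords:** online learning, rank aggregation, Kendall tau distance, randomized rounding

## 1. Introduction

In the *rank aggregation* problem, we receive several rankings of the same $n$ elements and look for one ranking that disagrees with them on as few pairs as possible. This criterion comes from social choice (Kemeny, 1959) and is also used to merge search results (Dwork et al., 2001). Exact optimization is NP-hard (Bartholdi et al., 1989), but there are constant factor approximations (Ailon et al., 2008; Ailon, 2010) and a PTAS (Kenyon-Mathieu and Schudy, 2007).

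Yasutake et al. (2012) studied an online version. Let $S_n$ be the set of permutations of $[n]=\{1,\dots,n\}$. Each trial $t=1,\dots,T$ has three steps:

1. The learner chooses $\hat\sigma_t\in S_n$, possibly at random.
2. A permutation $\sigma_t\in S_n$ is revealed.
3. The learner pays the Kendall tau distance $d(\sigma_t,\hat\sigma_t)$.

Their main result (their Corollary 5) is that the algorithm PermRank achieves

$$
\mathbf E\left[\sum_{t=1}^T d(\sigma_t,\hat\sigma_t)\right]\le \frac32\min_{\sigma\in S_n}\sum_{t=1}^T d(\sigma_t,\sigma)+O(n^2\sqrt T). \tag{1}
$$

Each trial requires one convex program with $O(n^2)$ variables and $O(n^3)$ linear constraints, whatever the value of $T$. They also prove a lower bound and hardness results, which are independent of (1) and are not treated here.

The proof of (1) has two parts. A routine relative entropy argument bounds the loss of a fractional ranking. Then a theorem of Ailon (2010) says that a randomized quicksort turns the fractional ranking into a permutation, losing a factor of at most $3/2$. The difficulty lies in the second part. It amounts to determining the sign of a piecewise polynomial in three variables on a polytope, where each variable passes through a rounding function with three pieces.

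In this paper, we prove (1) without optimizing this polynomial piece by piece. We split the six orders of a triple of elements into two classes under cyclic rotation. One class contributes a sum of nonnegative monomials. For the other class, a single division separates the three variables, and the resulting inequality takes a few lines. This grouping and the proof of Lemma 1 are our contribution. Table 1 compares the two proofs.

**Table 1:** Ingredients of the proof of (1).

| step | Yasutake et al. (2012) | this paper |
|---|---|---|
| update and projection | calculation and Bregman's theorem | same argument, given in full (Lemma 3) |
| reduction of rounding to triples | contained in the quoted theorem of Ailon | induction on the first pivot (Lemma 2) |
| inequality for a triple | piecewise polynomial analysis in that theorem | cyclic grouping and Lemma 1 |

The remaining ideas are taken from earlier work. The rounding procedure and its function $h$ are due to Ailon (2010). Charging the cost of quicksort to pairs and triples goes back to Ailon et al. (2008), and Ailon and Mohri (2008) use it against a fixed target ranking. Accounting for one pivot step at a time appears in van Zuylen and Williamson (2009). The online part follows Yasutake et al., who build on Freund and Schapire (1997), Herbster and Warmuth (2001) and Bregman (1967).

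There are also general conversions from offline approximation to online prediction (Kakade et al., 2007; Fujita et al., 2013; Garber, 2017; Hazan et al., 2018). With the PTAS, such a conversion can even reach the factor $1+\varepsilon$, at a cost per trial that depends on $T$. These results do not shorten the proof of (1), since one must analyze both the conversion and an offline algorithm with ratio at most $3/2$.

## 2. Preliminaries

We identify $\sigma\in S_n$ with the list in which $i$ precedes $j$ when $\sigma(i)<\sigma(j)$. The *Kendall tau distance* $d(\sigma,\sigma')$ counts the pairs that the two lists order differently.

Let $N=n(n-1)/2$. A vector $\mathbf p\in[0,1]^N$ has a coordinate $p_{ij}$ for each $i<j$, and we write $p_{ji}=1-p_{ij}$. The *comparison vector* $\phi(\sigma)$ has $\phi(\sigma)_{ij}=1$ if $i$ precedes $j$, and $0$ otherwise. Thus $d(\sigma,\sigma')=\|\phi(\sigma)-\phi(\sigma')\|_1$. The polytope

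$$
K=\{\mathbf p\in[0,1]^N:\ p_{ik}\le p_{ij}+p_{jk}\text{ for all distinct } i,j,k\}
$$

contains every $\phi(\sigma)$ and the center $(\frac12,\dots,\frac12)$. The *binary relative entropy* is

$$
\Delta(\mathbf q,\mathbf p)=\sum_{i<j}\left(q_{ij}\ln\frac{q_{ij}}{p_{ij}}+q_{ji}\ln\frac{q_{ji}}{p_{ji}}\right)\ge0,
$$

with $0\ln0=0$. For a number $x$, we write $\bar x=1-x$.

The sequence $\sigma_1,\dots,\sigma_T$ is arbitrary but fixed, and expectations are over the learner's coins. Adaptive sequences are discussed after Corollary 2.

## 3. The algorithm

In this section we recall PermRank and prove its loss bound. The algorithm keeps a point of $K$ and rounds it with the function

$$
h(x)=\min\left\{1,\ \max\left\{0,\ \tfrac32x-\tfrac14\right\}\right\},
$$

which satisfies $h(1-x)=1-h(x)$.

---

**Algorithm 1** PermRank (Yasutake et al., 2012), with parameter $\eta>0$

Start from $\mathbf p_1=(\frac12,\dots,\frac12)$. At trial $t$:

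1. Predict $\hat\sigma_t=\mathrm{LPKWIKSORT}_h(\mathbf p_t,[n])$.
2. Observe $\sigma_t$ and set $\mathbf y_t=\phi(\sigma_t)$.
3. Compute $\mathbf r_t$ from $\mathbf p_t$ and $\mathbf y_t$ coordinatewise by
$$r=\frac{p\,e^{-\eta(1-y)}}{Z},\qquad Z=p\,e^{-\eta(1-y)}+(1-p)\,e^{-\eta y}.$$
4. Set $\mathbf p_{t+1}=\arg\min_{\mathbf p\in K}\Delta(\mathbf p,\mathbf r_t)$.

---

**Algorithm 2** $\mathrm{LPKWIKSORT}_h(\mathbf p,S)$ (Ailon, 2010)

1. If $S$ is empty, return the empty list. Otherwise draw a pivot $v\in S$ uniformly.
2. Independently for each $i\in S\setminus\{v\}$, put $i$ in $S_L$ with probability $h(p_{iv})$, and in $S_R$ with the remaining probability $h(p_{vi})$.
3. Return the list $\big(\mathrm{LPKWIKSORT}_h(\mathbf p,S_L),\ v,\ \mathrm{LPKWIKSORT}_h(\mathbf p,S_R)\big)$.

---

### 3.1. Derivation of the rounding bound

For $x\in[0,1]$, define the *slack* $u(x)=\frac32x-h(x)$. By the definition of $h$,

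$$
u(x)\le\tfrac14\ \text{ if } h(x)<1,\qquad u(x)\ge\tfrac14\ \text{ if } h(x)>0. \tag{2}
$$

Since $u(x)=\frac32x\ge0$ when $h(x)=0$, and $z(1-z)\le\frac14$ for every $z$, we also have

$$
u(x)\ge h(x)\big(1-h(x)\big)\ge0. \tag{3}
$$

**Lemma 1** *Let $a,b,c\in[0,1]$ satisfy $c\le a+b$. Let $A,B,C$ be their images under $h$, and let $\alpha,\beta,\gamma$ be their images under $u$. Then*

$$
\alpha\bar BC+\beta\bar AC+\gamma\bar A\bar B\ \ge\ \bar A\bar BC .
$$

**Proof** The left side is nonnegative, so we may assume $\bar A\bar BC>0$. After division, the claim is

$$
Q:=\frac{\alpha}{\bar A}+\frac{\beta}{\bar B}+\frac{\gamma}{C}\ge1.
$$

By symmetry, assume $A\le B$. Multiplying $c\le a+b$ by $\frac32$ gives $C+\gamma\le A+\alpha+B+\beta$. By (2) we have $\alpha,\beta\le\frac14\le\gamma$, and so

$$
C\le A+B+\alpha. \tag{4}
$$

If $A=0$, then (3) and (4) give $Q\ge\alpha+B+(1-C)\ge1$.

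If $A>0$, then $\alpha=\beta=\frac14$ by (2), and (4) reads $\bar A+\bar B+C\le\frac94$. By the inequality between the arithmetic and harmonic means,

$$
Q\ge\frac14\left(\frac1{\bar A}+\frac1{\bar B}+\frac1C\right)\ge\frac14\cdot\frac{9}{\bar A+\bar B+C}\ge1. \qquad\blacksquare
$$

We now deduce the rounding theorem of Ailon (2010), in the form that PermRank needs.

**Lemma 2** *For any $\mathbf p\in K$ and $\sigma\in S_n$, the output $\hat\sigma$ of $\mathrm{LPKWIKSORT}_h(\mathbf p,[n])$ satisfies*

$$
\mathbf E[d(\sigma,\hat\sigma)]\le\tfrac32\|\phi(\sigma)-\mathbf p\|_1 .
$$

**Proof** Rename the elements so that $\sigma$ is the list $(1,\dots,n)$. Then $\|\phi(\sigma)-\mathbf p\|_1=\sum_{i<j}p_{ji}$. For $i<j$, put

$$
w_{ij}=\tfrac32p_{ji},\qquad w_{ji}=\tfrac32p_{ji}-1 .
$$

Define the *weight* of a list as the sum of $w_{\ell r}$ over all pairs in which $\ell$ precedes $r$. The weight of $\hat\sigma$ is exactly $\frac32\|\phi(\sigma)-\mathbf p\|_1-d(\sigma,\hat\sigma)$. So it suffices to show that, for every $S\subseteq[n]$, the list returned on $S$ has nonnegative expected weight.

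We use induction on $|S|$, the empty set being trivial. Given the pivot and the sets $S_L,S_R$, the two recursive lists have nonnegative expected weight. Every other pair either contains the pivot or is separated by it. Writing $H_{ij}=h(p_{ij})$, the expected total weight of these pairs is

$$
\frac1{|S|}\left[\ \sum_{(i,v)}\big(H_{iv}w_{iv}+H_{vi}w_{vi}\big)+\sum_{(\ell,v,r)}H_{\ell v}H_{vr}\,w_{\ell r}\right], \tag{5}
$$

where the sums run over ordered pairs and ordered triples of distinct elements of $S$.

A term of the first sum whose two elements are $i<j$ equals $\frac32p_{ji}-H_{ji}=u(p_{ji})\ge0$.

For the second sum, fix $i<j<k$ in $S$ and put $a=p_{ji}$, $b=p_{kj}$, $c=p_{ki}$. Then $c\le a+b$, because $\mathbf p\in K$. In the notation of Lemma 1, we have $H_{ji}=A$, $H_{ij}=\bar A$, $w_{ij}=A+\alpha$ and $w_{ji}=\alpha-\bar A$, and likewise for the other two pairs. The three rotations $(k,j,i)$, $(i,k,j)$, $(j,i,k)$ contribute

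$$
BA(\gamma-\bar C)+\bar CB(A+\alpha)+A\bar C(B+\beta)
=\alpha B\bar C+\beta A\bar C+\gamma AB+AB\bar C,
$$

which is nonnegative term by term. The three rotations $(i,j,k)$, $(j,k,i)$, $(k,i,j)$ contribute

$$
\bar A\bar B(C+\gamma)+\bar BC(\alpha-\bar A)+C\bar A(\beta-\bar B)
=\alpha\bar BC+\beta\bar AC+\gamma\bar A\bar B-\bar A\bar BC,
$$

which is nonnegative by Lemma 1. Hence (5) is nonnegative, and the induction is complete. ∎

### 3.2. Analysis of the cumulative loss

It remains to bound the loss of the vectors $\mathbf p_t$. The argument is standard, and we include it so that no step rests on a citation.

Note first that all $\mathbf p_t$ and $\mathbf r_t$ lie in $(0,1)^N$. The update clearly preserves this property. So does the projection, because at a point of $K$ on the boundary of the cube, $\Delta(\cdot,\mathbf r_t)$ has derivative $-\infty$ in the direction of the center.

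**Lemma 3** *For every trial $t$ and every $\mathbf q\in K$,*

$$
(1-e^{-\eta})\|\mathbf y_t-\mathbf p_t\|_1\le\eta\|\mathbf y_t-\mathbf q\|_1+\Delta(\mathbf q,\mathbf p_t)-\Delta(\mathbf q,\mathbf p_{t+1}).
$$

**Proof** Consider one coordinate. Since $y\in\{0,1\}$, we have $Z=1-(1-e^{-\eta})|y-p|$. Using $\ln Z\le Z-1$,

$$
q\ln\frac pr+\bar q\ln\frac{\bar p}{\bar r}=\eta|y-q|+\ln Z\le\eta|y-q|-(1-e^{-\eta})|y-p| .
$$

Summing over the coordinates gives the claim with $\mathbf r_t$ in place of $\mathbf p_{t+1}$.

Next, $\mathbf p_{t+1}$ minimizes $f=\Delta(\cdot,\mathbf r_t)$ on the convex set $K$, and the partial derivatives of $f$ at $\mathbf x$ are $\ln(x/r)-\ln(\bar x/\bar r)$. Therefore

$$
0\le\nabla f(\mathbf p_{t+1})\cdot(\mathbf q-\mathbf p_{t+1})=\Delta(\mathbf q,\mathbf r_t)-\Delta(\mathbf q,\mathbf p_{t+1})-\Delta(\mathbf p_{t+1},\mathbf r_t).
$$

So $\Delta(\mathbf q,\mathbf p_{t+1})\le\Delta(\mathbf q,\mathbf r_t)$, and the claim follows. ∎

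**Theorem 1** *For every $\eta>0$ and every $\mathbf q\in K$,*[^1]

$$
\sum_{t=1}^T\|\mathbf y_t-\mathbf p_t\|_1\le\frac{\eta\sum_{t=1}^T\|\mathbf y_t-\mathbf q\|_1+N\ln2}{1-e^{-\eta}} .
$$

**Proof** Sum Lemma 3 over $t$. The entropy terms telescope to $\Delta(\mathbf q,\mathbf p_1)-\Delta(\mathbf q,\mathbf p_{T+1})\le N\ln2$. ∎

Combining this with Lemma 2 gives the bound (1), with an explicit constant.

**Corollary 2** *With $\eta=\ln(1+1/\sqrt T)$, PermRank satisfies*

$$
\mathbf E\left[\sum_{t=1}^T d(\sigma_t,\hat\sigma_t)\right]\le\frac32\min_{\sigma\in S_n}\sum_{t=1}^T d(\sigma_t,\sigma)+2n^2\sqrt T .
$$

**Proof** Let $\sigma^*$ attain the minimum, and let $L\le NT$ be its cumulative loss. We have $\eta\le1/\sqrt T$ and $1/(1-e^{-\eta})=1+\sqrt T$. So Theorem 1 with $\mathbf q=\phi(\sigma^*)$ gives

$$
\sum_{t=1}^T\|\mathbf y_t-\mathbf p_t\|_1\le(1+\sqrt T)\left(\frac L{\sqrt T}+N\ln2\right)\le L+(1+2\ln2)N\sqrt T .
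$$

By Lemma 2, the expected cumulative loss is at most $\frac32$ times the left side. Finally, $\frac32(1+2\ln2)N\le2n^2$. ∎

The proof also covers an adversary who chooses $\sigma_t$ after seeing $\hat\sigma_1,\dots,\hat\sigma_{t-1}$. Theorem 1 holds for every realized sequence, and Lemma 2 applies conditionally on $\sigma_t$ and the past. So Corollary 2 holds with an expectation around the minimum.

[^1]: Theorem 4 of Yasutake et al. (2012) is printed for all $\mathbf q\in\{0,1\}^N$, but it is used only for $\mathbf q=\phi(\sigma)$, and the restriction to $K$ is necessary. Take $n=3$ and let $\sigma_t$ cycle through the three rotations of a list. The cyclic majority vector has loss $1$ per trial. If the rotations are instead drawn uniformly and independently, it still has loss $1$, while every point of $K$ has expected loss at least $4/3$. This contradicts the unrestricted bound for small $\eta$ and large $T$. Also, the product $\mathbf p_t\cdot\mathbf y_t$ in their Lemma 4 should read $\|\mathbf y_t-\mathbf p_t\|_1$, as in our Lemma 2.

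## 4. Conclusions and Future Work

We gave a complete elementary proof of the $3/2$ relative loss bound of PermRank, with no change to the algorithm or its running time. Once the orders of each triple are grouped by rotation, the rounding step needs only the triangle inequality, the two slack bounds (2) and (3), and the comparison of two means.

Two questions remain. (i) Can a similar separation of variables shorten the analysis of the $4/3$-approximation of Ailon et al. (2008), which combines pivoting with the choice of a random input ranking? (ii) Is there an equally simple rounding of $K$ for which Lemma 2 holds with a constant below $3/2$? By Theorem 1, such a constant would carry over directly to the online problem.
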